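\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\title{On the Regret of Success Conditioning:\\ Optimal Rates for Adversarial MDPs with Unknown Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Success conditioning improves a policy by reweighting each action in proportion to its Q-value. It is known to converge when Q-values are exact, but in practice they must be estimated from the policy's own trajectories. We show that a damped version of the update, driven by one stored sample per state-action pair, learns any finite episodic Markov decision process (MDP) with unknown transitions. This holds even if an adversary changes the rewards between episodes and only the collected rewards are observed. With $S$ states, $A$ actions, horizon $H$ and returns in $[0,1]$, the expected regret over $K$ episodes is $\cO(H\sqrt{SAK\log A})$, and a similar bound holds with high probability against adaptive adversaries. This removes the factor $\sqrt S$ that has separated the upper and lower bounds for adversarial MDPs. When only one success bit is observed per episode, a refinement attains $\cO(\sqrt{HSAK\log A})$, plus a term polylogarithmic in $K$. Its leading term is minimax optimal in all four parameters, up to the factor $\sqrt{\log A}$.
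\end{abstract}

\section{Introduction}

Success conditioning (SC) improves a randomized policy by imitating what the policy did when it succeeded. In a Markov decision process (MDP), this amounts to multiplying the probability of each action by its Q-value and renormalizing. The rule underlies reward-weighted regression~\cite{peters} and the fine-tuning of language models on their own filtered outputs~\cite{zelikman}.

Russo~\cite{russo} characterized one SC step as the solution of a trust-region problem. \v{S}trupl et al.~\cite{strupl} proved that the iteration converges to an optimal policy, and Brun and Sun~\cite{brun} gave explicit iteration bounds. These convergence results require exact Q-values. Brun and Sun close by asking whether SC can be run on its own sampled trajectories, and at what sample complexity. Such a method must explore. It must also correct for the fact that state-action pairs are sampled with different, unknown and changing frequencies.

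The second difficulty is central to a well-known open problem. In an \emph{adversarial MDP}, the transitions are fixed and unknown, the rewards change arbitrarily between episodes, and the learner sees only the rewards it collects. Suppose there are $S$ states, $A$ actions and $K$ episodes of length $H$, with returns scaled to $[0,1]$. Jin et al.~\cite{jin} obtained regret $\widetilde\cO(S\sqrt{AK})$, whereas the lower bound is $\Omega(\sqrt{SAK})$~\cite{domingues}. Later algorithms retain the extra factor $\sqrt S$~\cite{luo,lancewicki,li}. It has therefore been unclear whether adversarial rewards make the dependence on the state space worse than it is for fixed rewards.

We answer both questions. Our first algorithm stores the latest sample at each state-action pair, lets this sample drift slowly toward the largest possible value, and applies a damped SC step after every episode. It is on-policy and needs no transition model, importance weights or coverage assumption. Its expected regret is at most $4H\sqrt{SAK\log A}$, and a corresponding high-probability bound holds against adaptive adversaries (Theorem~\ref{thm:step}). Our second algorithm combines the stored samples with a coarse model. It needs only one success bit per episode, and its expected regret has leading term $25\sqrt{HSAK\log A}$ (Theorem~\ref{thm:outcome}). For this feedback, no algorithm can improve on $\sqrt{HSAK}$ by more than a constant (Proposition~\ref{prop:lower}).

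The closest earlier results are due to Tiapkin et al.~\cite{tiapkin} and Lancewicki and Mansour~\cite{lancewicki}. The former obtain regret $\widetilde\cO(\mathrm{poly}(H)\sqrt{SAK})$ when the adversary is oblivious and the entire reward function is revealed after each episode. The latter obtain $\widetilde\cO(\sqrt{HSAK})$ from episode totals when the transitions are known, and $\widetilde\cO(HS\sqrt{AK})$ when they are not. Appendix~\ref{app:compare} compares the bounds and credits the techniques on which we build.

\section{Problem Description}

The state space is divided into layers $\cS_1,\dots,\cS_H$, with $\cS_1=\{s_1\}$. There are $S$ states in total, so $S\ge H$, and there are $A\ge2$ actions. We write $z=(s,a)$ for a state-action pair. From a pair in layer $h<H$, the process moves to $s'\in\cS_{h+1}$ with unknown probability $P(s'\mid z)$. After layer $H$ it enters a terminal state, at which all functions of the state are zero. For a Markov policy $\pi$, we write
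\[
(Pf)(z):=\sum_{s'}P(s'\mid z)f(s')\quad\text{and}\quad(\pi g)(s):=\sum_a\pi(a\mid s)g(s,a).
\]
Let $q_\pi(z)$ be the probability that an episode under $\pi$ visits $z$. Then $\sum_zq_\pi(z)=H$. Telescoping along a trajectory gives, for every function $f$ of the state,
\begin{equation}\label{eq:telescope}
\sum_{z=(s,a)}q_\pi(z)\bigl(f(s)-(Pf)(z)\bigr)=f(s_1).
\end{equation}

Before episode $k\in\{1,\dots,K\}$, the learner selects a policy $\pi_k$ and an adversary selects a mean reward function $R_k$. Both choices may depend on all earlier episodes. Let $\cF_k$ be the $\sigma$-field generated by these choices and the past. We write $\E_k:=\E[\,\cdot\mid\cF_k]$ and $q_k:=q_{\pi_k}$. The value of a policy in episode $k$ and the regret against it are
\[
J_k(\pi):=\sum_zq_\pi(z)R_k(z)\quad\text{and}\quad\Reg_K(\pi):=\sum_{k=1}^K\bigl(J_k(\pi)-J_k(\pi_k)\bigr).
\]
The following normalization is in force throughout.

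\begin{assumption}\label{ass:rewards}
There are known numbers $\rho_1,\dots,\rho_H\ge0$ with $\sum_h\rho_h\le1$, such that $0\le R_k(z)\le\rho_h$ for every $k$ and every pair $z$ in layer $h$.
\end{assumption}

Taking $\rho_h=1/H$ gives the standard adversarial MDP, with rewards divided by $H$. Taking $\rho_H=1$ gives an MDP that ends in success or failure. In all cases $\Reg_K(\pi)\le K$.

The learner observes its trajectory $(s_1,a_1,\dots,s_H,a_H)$ and one of two kinds of feedback. Both means below are conditional on $\cF_k$ and the trajectory.
\begin{enumerate}
\item Under \emph{per-step feedback}, it observes rewards $r_{k,h}\in[0,\rho_h]$ with means $R_k(s_h,a_h)$. This is the usual bandit feedback.
\item Under \emph{outcome feedback}, it observes only one number $Y_k\in[0,1]$, such as a success bit, with mean $\sum_hR_k(s_h,a_h)$.
\end{enumerate}
Summing the per-step rewards produces outcome feedback, so the second model is the harder one.

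\subsection{The Damped Success Conditioning Update}

The exact SC update replaces $\pi(a\mid s)$ by $\pi(a\mid s)Q(s,a)/V(s)$, where $Q$ and $V$ are the Q-function and value function of $\pi$. We apply it to a shifted estimate. Let $\pi_1$ be uniform. Given a table $Q_k$ and a step size $\eta>0$, set
\begin{equation}\label{eq:sc}
V_k:=\pi_kQ_k\quad\text{and}\quad\pi_{k+1}(a\mid s):=\pi_k(a\mid s)\,\frac{1+\eta Q_k(s,a)}{1+\eta V_k(s)}.
\end{equation}
For positive $Q_k$, this is a convex combination of $\pi_k$ and its undamped update $\pi_k(a\mid s)Q_k(s,a)/V_k(s)$. At each state it is also an instance of the Prod algorithm~\cite{prod}. Lemma~\ref{lem:sc} records the standard guarantee for Prod and shows that visit probabilities cannot fall quickly. All lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:sc}
The update~\eqref{eq:sc} has the following properties.
\begin{enumerate}
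\item If $\eta Q_k\ge-1/2$ for all $k$, then for every $j$ and every $z=(s,a)$,
\[
\sum_{k=1}^j\bigl(Q_k(z)-V_k(s)\bigr)\le\frac{\log A}{\eta}+\eta\sum_{k=1}^jQ_k(z)^2.
\]
\item If $0\le Q_k\le1$, then $q_{k+1}(z)\ge e^{-\eta H}q_k(z)$ for every $z$.
\end{enumerate}
\end{lemma}

\subsection{Motivation by Holding Times}

Suppose that a pair $z$ is visited with probability $q$ in each episode. To estimate its cumulative Q-value, an importance-weighted method divides every observation by $q$. When $P$ is unknown, $q$ is estimated from a transition model. The model has up to $S^2A$ parameters, and the usual bound on its accumulated error is of order $S\sqrt{AK}$.

Suppose instead that each observation stays in the table, and is reused in every update, until $z$ is visited again. It is then used $1/q$ times on average. It thus receives the correct importance weight, although $q$ is never estimated. This reasoning is exact only for constant $q$. If $q$ falls, a low observation may be held for too long. By Lemma~\ref{lem:sc}, $q$ falls at a relative rate of at most $\eta H$, so we let each entry drift upward at that rate. The next section makes this argument precise.

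\section{Regret under Per-Step Feedback}\label{sec:step}

Let $M_h:=\sum_{j\ge h}\rho_j$. Fix $\lambda\ge0$ and set $\beta:=1-e^{-\eta H-\lambda}$. For pairs $z$ in layer $h$, initialize $Q_1(z):=M_h$. After playing $\pi_k$ in episode $k$, set
\begin{equation}\label{eq:table}
\begin{aligned}
Q_k^+(z)&:=\begin{cases}r_{k,h}+V_k(s_{h+1})&\text{if }z=(s_h,a_h),\\ Q_k(z)&\text{otherwise,}\end{cases}\\
Q_{k+1}(z)&:=(1-\beta)Q_k^+(z)+\beta M_h.
\end{aligned}
\end{equation}
The algorithm consists of~\eqref{eq:sc} and~\eqref{eq:table}. It uses $\cO(SA)$ memory and $\cO(SA)$ operations per episode. By induction on $k$, both $Q_k$ and $Q_k^+$ take values in $[0,M_h]$ on layer $h$.

We analyze the Bellman residual $\zeta_k:=R_k+PV_k-Q_k$, which is $\cF_k$-measurable and at most $1$. Since $z$ is overwritten with probability $q_k(z)$,
\begin{equation}\label{eq:mean}
\E_k\bigl[Q_k^+(z)\bigr]=Q_k(z)+q_k(z)\zeta_k(z).
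\end{equation}
Moreover, \eqref{eq:telescope} with $f=V_k$ gives, for every policy $\pi$,
\begin{equation}\label{eq:decomp}
J_k(\pi)-V_k(s_1)=\sum_{z=(s,a)}q_\pi(z)\bigl(\zeta_k(z)+Q_k(z)-V_k(s)\bigr).
\end{equation}
Proposition~\ref{prop:optimism} shows that each entry is optimistic when summed over episodes, however rarely it is visited.

\begin{proposition}\label{prop:optimism}
Let $z$ be a pair that some policy visits with positive probability. Then $\E\sum_{k=1}^K\zeta_k(z)\le0$. If $\lambda>0$, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{k=1}^K\zeta_k(z)\le\frac{e^\lambda\log(1/\delta)}{\lambda}.
\]
\end{proposition}

\begin{proof}
Let $z$ lie in layer $h$, and omit it from the notation. As $\pi_1$ is uniform, $q_1>0$. By Lemma~\ref{lem:sc}, $q_k\ge e^{-\eta H(k-1)}q_1$. Hence the potential
\[
\Phi_k:=\frac{M_h-Q_k}{q_k}
\]
is nonnegative and bounded for each $k$, and $\Phi_1=0$. We have
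\begin{equation}\label{eq:potential}
\E_k[\Phi_{k+1}]=\E_k\left[\frac{e^{-\eta H-\lambda}(M_h-Q_k^+)}{q_{k+1}}\right]\le e^{-\lambda}\,\frac{\E_k[M_h-Q_k^+]}{q_k}=e^{-\lambda}(\Phi_k-\zeta_k),
\end{equation}
where the three relations use~\eqref{eq:table}, Lemma~\ref{lem:sc} and~\eqref{eq:mean}, in that order. In particular $\Phi_k-\zeta_k\ge0$, and therefore $\zeta_k\le\Phi_k-\E_k[\Phi_{k+1}]$. Summing and taking expectations proves the first claim.

For the second claim, let $\theta:=\lambda e^{-\lambda}$. By~\eqref{eq:potential},
\[
\E_k[1+\lambda\Phi_{k+1}]\le1-\theta\zeta_k+e^{-\lambda}\lambda\Phi_k\le e^{-\theta\zeta_k}(1+\lambda\Phi_k),
\]
where the last step uses $1-x\le e^{-x}$ and $\theta\zeta_k\le\lambda$. Thus $(1+\lambda\Phi_k)\exp(\theta\sum_{j<k}\zeta_j)$ is a supermartingale with initial value $1$. It follows that $\E\exp(\theta\sum_{k\le K}\zeta_k)\le1$, and Markov's inequality completes the proof.
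\end{proof}

Proposition~\ref{prop:cost} bounds the price of this optimism. The learner's overestimate of its own value equals the expected amount that it removes from the table, and only the drift puts value back.

\begin{proposition}\label{prop:cost}
Let $G:=\sum_{k=1}^K(V_k(s_1)-J_k(\pi_k))$. Then $\E[G]\le SA(1+\beta K)$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
G\le SA(1+\beta K)+H\sqrt{2K\log(1/\delta)}.
\]
\end{proposition}

\begin{proof}
Let $D_k:=\sum_z(Q_k(z)-Q_k^+(z))$. When $\pi=\pi_k$, the terms $Q_k(z)-V_k(s)$ in~\eqref{eq:decomp} average to zero at each state. With~\eqref{eq:mean}, this gives
\[
V_k(s_1)-J_k(\pi_k)=-\sum_zq_k(z)\zeta_k(z)=\E_k[D_k].
\]
Since $Q_{k+1}\le Q_k^++\beta$, on every sample path we have
\[
\sum_{k=1}^KD_k\le\sum_z\sum_{k=1}^K\bigl(Q_k(z)-Q_{k+1}(z)+\beta\bigr)\le SA(1+\beta K).
\]
The first claim follows. Only $H$ entries are overwritten in an episode, so $D_k\in[-H,H]$. The second claim then follows from the Azuma--Hoeffding inequality.
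\end{proof}

Theorem~\ref{thm:step} combines the two propositions. In its second part, the comparison policy may be chosen in hindsight.

\begin{theorem}\label{thm:step}
Let Assumption~\ref{ass:rewards} hold. Under per-step feedback, run~\eqref{eq:sc} and~\eqref{eq:table} with $\eta=\sqrt{(\log A)/(SAK)}$.
\begin{enumerate}
\item If $\lambda=0$, then for every policy $\pi$,
\[
\E[\Reg_K(\pi)]\le4H\sqrt{SAK\log A}.
\]
\item Let $\delta\in(0,1)$, $\iota:=\log(2SA/\delta)$ and $\lambda=\sqrt{H\iota/(SAK)}$. With probability at least $1-\delta$,
\[
\max_\pi\Reg_K(\pi)\le4H\sqrt{SAK\log A}+5\sqrt{HSAK\iota}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $K<SA$ or $\lambda>1$, the stated bound follows from $\Reg_K(\pi)\le K$. Suppose that $K\ge SA$ and $\lambda\le1$. Summing~\eqref{eq:decomp} and applying Lemma~\ref{lem:sc} gives, for all $\pi$ simultaneously,
\begin{equation}\label{eq:stepregret}
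\Reg_K(\pi)\le\sum_zq_\pi(z)\sum_{k=1}^K\zeta_k(z)+H\left(\frac{\log A}{\eta}+\eta K\right)+G.
\end{equation}
Next, $\beta\le\eta H+\lambda$ and $2\le SA\le\sqrt{SAK}$, so
\begin{equation}\label{eq:stepconstants}
\begin{aligned}
H\left(\frac{\log A}{\eta}+\eta K\right)+SA(1+\beta K)&\le\tfrac52H\sqrt{SAK\log A}+\sqrt{SAK}+\lambda SAK\\
&\le4H\sqrt{SAK\log A}+\lambda SAK.
\end{aligned}
\end{equation}
For the first part, take expectations in~\eqref{eq:stepregret} and use Propositions~\ref{prop:optimism} and~\ref{prop:cost}.

For the second part, apply Proposition~\ref{prop:optimism} to each reachable pair with failure probability $\delta/(2SA)$. Apply Proposition~\ref{prop:cost} with failure probability $\delta/2$. If none of these bounds fails, then~\eqref{eq:stepregret} and~\eqref{eq:stepconstants} give
\[
\max_\pi\Reg_K(\pi)-4H\sqrt{SAK\log A}\le\frac{eH\iota}{\lambda}+\lambda SAK+H\sqrt{2K\iota}\le(e+2)\sqrt{HSAK\iota},
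\]
where the last step uses $2H\le SA$.
\end{proof}

For fixed rewards, a regret bound yields a sample complexity. Corollary~\ref{cor:discount}, proved in Appendix~\ref{app:proofs}, states it for the discounted setting studied in~\cite{brun}.

\begin{corollary}\label{cor:discount}
Consider an unknown MDP with $S_0$ states, discount factor $\gamma\in(0,1)$, rewards in $[0,1-\gamma]$ and start state $s_1$. Let $\varepsilon\in(0,1)$ and $H:=\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$. Run the algorithm of Theorem~\ref{thm:step}, with $\lambda=0$ and states indexed by time, for
\[
K\ge\frac{64H^3S_0A\log A}{\varepsilon^2}
\]
episodes of length $H$. Then a uniformly chosen iterate, continued arbitrarily after step $H$, is $\varepsilon$-optimal at $s_1$ in expectation.
\end{corollary}

\section{Minimax Regret under Outcome Feedback}\label{sec:outcome}

In this section, we weaken the feedback and improve the dependence on $H$. The drift in~\eqref{eq:table} protects against every possible change in $q_k$, which is wasteful when $H$ is large. We now let a coarse model supply almost all of the importance weight, and use the stored sample to correct the remainder. The model needs relative accuracy $1/\mathrm{poly}(H)$, independently of $K$, so learning it contributes only a lower-order term. The parameters are
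\begin{equation}\label{eq:params}
\begin{gathered}
\eta:=\min\left\{\frac1{150H^2},\ \frac16\sqrt{\frac{H\log A}{SAK}}\right\},\qquad\nu:=4\eta,\\
\xi:=\frac1{2000H^3},\qquad n:=\left\lceil\frac{3H^2}{\xi^2}\log(2S^2AK)\right\rceil.
\end{gathered}
\end{equation}

\paragraph{The model.}
Let $N_k(z)$ count the visits to $z$ before episode $k$. A transition $(z,s')$ between two consecutive layers is \emph{known} in episode $k$ if it occurred at least $n$ times in earlier episodes. In that case, let $T(z,s')$ be the number of visits to $z$ up to and including its $n$-th occurrence. Define
\[
\widehat P_k(s'\mid z):=\begin{cases}n/T(z,s')&\text{if known,}\\0&\text{otherwise,}\end{cases}
\qquad
\overline P_k(s'\mid z):=\begin{cases}e^{\xi/H}\widehat P_k(s'\mid z)&\text{if known,}\\3n/\max\{1,N_k(z)\}&\text{otherwise.}\end{cases}
\]
The estimate of a known transition never changes again. A \emph{path to $z$} is a sequence $\omega=(z_1,\dots,z_h)$ with $z_j=(s_j,a_j)$ in layer $j$ and $z_h=z$. Set
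\[
w_k(\omega):=\prod_{j\le h}\pi_k(a_j\mid s_j)\prod_{j<h}\widehat P_k(s_{j+1}\mid z_j),\qquad
\widehat p_k(z):=\sum_{\omega\text{ to }z}w_k(\omega),\qquad
\psi_k(z):=\frac1{\widehat p_k(z)+\nu}.
\]
A forward recursion computes $\widehat p_k$ in $\cO(S^2A)$ operations.

\paragraph{The estimate.}
Let $I_k(z)$ indicate that episode $k$ reaches $z$ using only known transitions. We store the outcome of the latest such episode in $m_k(z)$, starting from $m_1:=0$. With all operations taken entrywise, define
\begin{equation}\label{eq:estimator}
\widehat U_k:=m_k+I_k\psi_k\,(Y_k-m_k)\quad\text{and}\quad m_{k+1}:=m_k+I_k\,(Y_k-m_k).
\end{equation}

\paragraph{The bonus.}
Exploration uses a dilated bonus, as introduced by Luo et al.~\cite{luo}. Let $b_k(z):=3\nu(\psi_k(z)+(\pi_k\psi_k)(s))$. For $z$ in layer $h=H,\dots,1$, define
\begin{equation}\label{eq:bonus}
B_k(z):=\left(1+\frac1H\right)\left(b_k(z)+\min\Bigl\{(\overline P_k\pi_kB_k)(z),\ \max_{s'\in\cS_{h+1}}(\pi_kB_k)(s')\Bigr\}\right),
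\end{equation}
where the minimum is zero for $h=H$. The algorithm plays $\pi_k$ and then applies~\eqref{eq:sc} with $Q_k:=\widehat U_k+B_k$.

\medskip
For the analysis, call the model \emph{accurate} in episode $k$ if every known transition satisfies $|\log(\widehat P_k/P)|\le\xi/H$ and every other transition satisfies $P\le\overline P_k$. Let $\kappa$ be the largest $k\le K$ such that the model is accurate in episodes $1,\dots,k$. Then $\kappa\ge1$ and $\{k\le\kappa\}\in\cF_k$. In an expected sum over $k\le\kappa$, each term may therefore be replaced by its conditional expectation given $\cF_k$.

\begin{lemma}\label{lem:model}
It holds that $\Prob(\kappa<K)\le1/K$.
\end{lemma}

Let $p_k(z):=\E_k[I_k(z)]$. For a path $\omega$ whose transitions are all known in episode $\kappa$, let $c(\omega)$ be the product of the ratios $P/\widehat P_\kappa$ along it. For other paths, let $c(\omega):=1$. Then for all $k\le\kappa$,
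\begin{equation}\label{eq:paths}
p_k(z)=\sum_{\omega\text{ to }z}c(\omega)w_k(\omega),\qquad e^{-\xi}\le c(\omega)\le e^\xi.
\end{equation}
The factors $c(\omega)$ do not depend on $k$, which will be essential. Equation~\eqref{eq:paths} also gives $p_k\psi_k\le e^\xi$. The next lemma collects the properties of the bonus.

\begin{lemma}\label{lem:bonus}
For every $k$, we have $0\le B_k\le17H$ and $\eta|Q_k|\le1/2$. For $k\le\kappa$,
\begin{equation}\label{eq:dilation}
B_k-3\eta B_k^2\ge b_k+P\pi_kB_k.
\end{equation}
Moreover, $\E\sum_{k\le\kappa}(\pi_kB_k)(s_1)\le72\eta SAK+153HS^2An(2+\log K)$.
\end{lemma}

The table $Q_k$ is no longer bounded by $1$, so the second part of Lemma~\ref{lem:sc} does not apply. Lemma~\ref{lem:stable} replaces it with a bound in conditional expectation.

\begin{lemma}\label{lem:stable}
Fix $z=(s,a)$. Let the sequence $\sigma_k$ be either constant in $[0,1]$ or equal to $\pi_k(a\mid s)$. Define
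\[
g_k:=\sigma_k\psi_k(z)\quad\text{and}\quad g_k^+:=\frac{\max\{\sigma_k,\sigma_{k+1}\}}{\nu+\sum_{\omega\text{ to }z}\min\{w_k(\omega),w_{k+1}(\omega)\}}.
\]
Then $\E_k[g_k^+-g_k]\le200\nu H^3g_k$ on the event $\{k\le\kappa\}$.
\end{lemma}

The target of~\eqref{eq:estimator} is a version of the U-function of~\cite{lancewicki}. Let $U_k(s,a)$ be the true Q-value of $\pi_k$ under $R_k$, plus the expected reward collected before $s$ given that $s$ is reached by known transitions. The second term is taken to be zero if this event has probability zero. It does not depend on $a$. The Markov property gives $\E_k[I_kY_k]=p_kU_k$, and $U_k\in[0,1]$. Applying~\eqref{eq:telescope} to the true value function of $\pi_k$ gives
\begin{equation}\label{eq:pdl}
J_k(\pi)-J_k(\pi_k)=\sum_{z=(s,a)}q_\pi(z)\bigl(U_k(z)-(\pi_kU_k)(s)\bigr).
\end{equation}

The bias of $\widehat U_k$ may be of order $\xi$ in a single episode, so summing its absolute value would give linear regret. Proposition~\ref{prop:bias} shows that these biases largely cancel over time.

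\begin{proposition}\label{prop:bias}
Let $z$, $\sigma_k$ and $g_k$ be as in Lemma~\ref{lem:stable}. Then
\[
\left|\E\sum_{k\le\kappa}\sigma_k\bigl(\widehat U_k(z)-U_k(z)\bigr)\right|\le\frac{\sigma_1}{\nu}+2\nu\,\E\sum_{k\le\kappa}g_k.
\]
\end{proposition}

\begin{proof}
Omit $z$ from the notation, and let $f_k:=\sigma_k\bigl(\psi_k-1/(p_k+\nu)\bigr)$. By~\eqref{eq:estimator}, $\E_k[m_{k+1}-m_k]=p_k(U_k-m_k)$. Therefore
\begin{equation}\label{eq:biassplit}
\begin{aligned}
\sigma_k\E_k[\widehat U_k-U_k]&=\sigma_k(p_k\psi_k-1)(U_k-m_k)\\
&=\E_k\bigl[f_k(m_{k+1}-m_k)\bigr]-\frac{\sigma_k\nu}{p_k+\nu}(U_k-m_k).
\end{aligned}
\end{equation}
For $k\le\kappa$, the last term has absolute value at most $e^\xi\nu g_k$ by~\eqref{eq:paths}. For the other term, summation by parts with $m_1=0$ and $m_k\in[0,1]$ gives
\begin{equation}\label{eq:abel}
\left|\sum_{k\le\kappa}f_k(m_{k+1}-m_k)\right|\le|f_\kappa|+\sum_{k<\kappa}|f_{k+1}-f_k|.
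\end{equation}

To bound this variation, consider two functions of a scalar $\sigma\ge0$ and nonnegative path weights $w$:
\[
F(\sigma,w):=\frac{\sigma}{\nu+\sum_\omega w(\omega)}\quad\text{and}\quad F^c(\sigma,w):=\frac{\sigma}{\nu+\sum_\omega c(\omega)w(\omega)}.
\]
At the point $(\sigma_k,w_k)$ with $k\le\kappa$, we have $F=g_k$ and $F-F^c=f_k$. In particular, $|f_\kappa|\le4\xi g_\kappa$.

Call a move \emph{simple} if it changes only $\sigma$, or if it fixes $\sigma$ and moves all the weights in the same direction. In a simple move, the increment of $F^c$ is that of $F$ times a factor in $[e^{-3\xi},e^{3\xi}]$. This is immediate for a change of $\sigma$. For a change of weights it follows from $1/x-1/y=(y-x)/(xy)$, since inserting $c$ changes each of $x$, $y$ and $y-x$ by a factor in $[e^{-\xi},e^\xi]$. Hence a simple move changes $F-F^c$ by at most $4\xi$ times the absolute change in $F$.

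We pass from $(\sigma_k,w_k)$ to $(\sigma_{k+1},w_{k+1})$ in four simple moves. The first two lower the weights to $\min\{w_k,w_{k+1}\}$ and raise $\sigma$ to $\max\{\sigma_k,\sigma_{k+1}\}$. They increase $F$ from $g_k$ to $g_k^+$. The last two raise the weights and lower $\sigma$ to their final values. They decrease $F$ to $g_{k+1}$. Thus, for $k<\kappa$,
\[
|f_{k+1}-f_k|\le4\xi\bigl(2(g_k^+-g_k)+g_k-g_{k+1}\bigr).
\]
The right side of~\eqref{eq:abel} is therefore at most $4\xi g_1+8\xi\sum_{k\le\kappa}(g_k^+-g_k)$. By~\eqref{eq:biassplit} and Lemma~\ref{lem:stable}, the quantity to be bounded is at most
\[
4\xi g_1+\bigl(1600\xi H^3+e^\xi\bigr)\nu\,\E\sum_{k\le\kappa}g_k.
\]
Finally, $g_1\le\sigma_1/\nu$ and $1600\xi H^3+e^\xi\le2$.
\end{proof}

The bonus was chosen to pay for the bias in Proposition~\ref{prop:bias} and for the second-order term in Lemma~\ref{lem:sc}. This gives Theorem~\ref{thm:outcome}.

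\begin{theorem}\label{thm:outcome}
Let Assumption~\ref{ass:rewards} hold. Under outcome feedback, the algorithm of this section satisfies, for every policy $\pi$,
\[
\E[\Reg_K(\pi)]\le25\sqrt{HSAK\log A}+\cO\bigl(H^9S^2A\log^2(SAK)\bigr),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:model}, the episodes after $\kappa$ contribute at most $1$ to the expected regret. For the other episodes, use~\eqref{eq:pdl} and apply Proposition~\ref{prop:bias} twice at each pair, with $\sigma_k=\pi(a\mid s)$ and with $\sigma_k=\pi_k(a\mid s)$. In both cases, $\sigma_1$ sums to $1$ over the actions. Hence
\[
\E[\Reg_K(\pi)]\le1+\frac{2H}{\nu}+\sum_{z=(s,a)}q_\pi(z)\,\E\sum_{k\le\kappa}\Bigl(\widehat U_k(z)-(\pi_k\widehat U_k)(s)+\tfrac23b_k(z)\Bigr).
\]
Substitute $\widehat U_k=Q_k-B_k$. By Lemma~\ref{lem:bonus}, the first part of Lemma~\ref{lem:sc} applies, and we use it with $j=\kappa$. Since $Q_k^2\le3(1+B_k^2+I_k\psi_k^2)$ and $p_k\psi_k\le e^\xi$, for $k\le\kappa$ we have
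\[
\eta\,\E_k[Q_k^2]\le3\eta+3\eta B_k^2+\nu\psi_k\le3\eta+3\eta B_k^2+\tfrac13b_k.
\]
Using $2H/\nu=H/(2\eta)\le H(\log A)/\eta$, we obtain
\begin{multline*}
\E[\Reg_K(\pi)]\le1+\frac{2H\log A}{\eta}+3\eta HK\\
+\E\sum_{k\le\kappa}\sum_{z=(s,a)}q_\pi(z)\Bigl((\pi_kB_k)(s)-B_k(z)+3\eta B_k(z)^2+b_k(z)\Bigr).
\end{multline*}
By~\eqref{eq:dilation}, the expression in parentheses is at most $(\pi_kB_k)(s)-(P\pi_kB_k)(z)$. By~\eqref{eq:telescope}, the sum over $z$ is then at most $(\pi_kB_k)(s_1)$. Lemma~\ref{lem:bonus} and $2H\le SA$ now yield
\[
\E[\Reg_K(\pi)]\le1+\frac{2H\log A}{\eta}+74\eta SAK+153HS^2An(2+\log K).
\]
By~\eqref{eq:params}, the second term is at most $12\sqrt{HSAK\log A}+300H^3\log A$, and the third is at most $13\sqrt{HSAK\log A}$. The result follows because $n=\cO(H^8\log(SAK))$.
\end{proof}

The leading term cannot be improved by more than a factor of order $\sqrt{\log A}$. A lower bound of the required order is given in~\cite{lancewicki}. For completeness, we prove it for binary outcomes by the standard argument of~\cite{auer}.

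\begin{proposition}\label{prop:lower}
Let $H\ge2$, let $S=1+(H-1)W$ for an integer $W\ge1$, and let $K\ge HSA$. For every learner with binary outcome feedback, there is an MDP with known transitions and fixed rewards in $[0,1/H]$ such that $\max_\pi\E[\Reg_K(\pi)]\ge\sqrt{HSAK}/64$.
\end{proposition}

\begin{proof}
Give each layer after the first $W$ states, and let every transition be uniform on the next layer. Let $\Delta:=\sqrt{WA/K}/8$, so that $\Delta\le1/(4H)$. At each state other than $s_1$, choose a special action independently and uniformly. Special actions have mean reward $1/(2H)+\Delta$, and all others have mean reward $1/(2H)$. Every success probability then lies in $[1/2,3/4]$.

Fix a state $s\ne s_1$ and the special actions at all other states. Let $\Prob_a$ be the law of the interaction when $a$ is special at $s$, and $\Prob_0$ its law when no action is special there. Each visit to $(s,a)$ contributes at most $16\Delta^2/3$ to the relative entropy, and $s$ is visited $K/W$ times in expectation. Hence
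\[
\frac1A\sum_a\mathrm{KL}(\Prob_0\,\|\,\Prob_a)\le\frac{16\Delta^2K}{3WA}=\frac1{12}.
\]
By Pinsker's and Jensen's inequalities, the expected probability that $\pi_k$ assigns to the special action at $s$ is at most $1/A+\sqrt{1/24}\le3/4$. Averaged over instances, the regret against the optimal policy is thus at least $(H-1)\Delta K/4$. This is at least $\sqrt{HSAK}/64$, because $(H-1)^2W\ge HS/4$.
\end{proof}

\section{Discussion and Conclusion}

Theorem~\ref{thm:step} shows that SC can be run on its own trajectories, with one episode per update, at the optimal rate in $S$ and $K$. It also shows that adversarial rewards do not force an extra factor $\sqrt S$ in the regret, even with bandit feedback and an adaptive adversary. Theorem~\ref{thm:outcome} and Proposition~\ref{prop:lower} determine the minimax regret under outcome feedback for large $K$. It is $\sqrt{HSAK}$ up to a factor of order $\sqrt{\log A}$, whether the transitions are known or unknown, and whether the rewards are fixed or adversarial.

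Earlier work emphasized that SC changes the policy slowly~\cite{russo,brun}. In our analysis, slow change is what makes efficient estimation possible: the waiting time until the next visit is a good substitute for the inverse visit probability. Section~\ref{sec:step} uses only the two properties in Lemma~\ref{lem:sc}, so its argument also applies to other multiplicative updates, such as exponential weights.

Several questions remain open. Under per-step feedback, the leading term in Theorem~\ref{thm:outcome} is never of larger order than the previous bound $\widetilde\cO(S\sqrt{AK})$, but it exceeds the lower bound by a factor $\sqrt{H\log A}$. That theorem holds in expectation for each fixed comparison policy, and its lower-order term has a high degree in $H$. Finally, both algorithms are tabular, and we do not know how to use holding times with function approximation.

\appendix

\section{Comparison to Algorithms for Adversarial MDPs}\label{app:compare}

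The table lists leading terms without logarithmic factors. All bounds are converted to our conventions: per-step rewards lie in $[0,1/H]$, and $S$ counts the states of all layers. For per-step rewards in $[0,1]$, multiply each bound by $H$.

\begin{center}
\begin{tabular}{llll}
\hline
Source & Feedback & Transitions & Regret\\
\hline
Tiapkin et al.~\cite{tiapkin} & full information & unknown & $\mathrm{poly}(H)\sqrt{SAK}$\\
\hline
Jin et al.~\cite{jin}; Li and Tsuchiya~\cite{li} & per-step & unknown & $S\sqrt{AK}$\\
Luo et al.~\cite{luo} & per-step & unknown & $HS\sqrt{AK}$\\
Theorem~\ref{thm:step} & per-step & unknown & $H\sqrt{SAK}$\\
Theorem~\ref{thm:outcome} & per-step & unknown & $\sqrt{HSAK}$\\
Lower bound~\cite{domingues} & per-step & unknown & $\sqrt{SAK}$\\
\hline
Lancewicki and Mansour~\cite{lancewicki} & outcome & known & $\sqrt{HSAK}$\\
Lancewicki and Mansour~\cite{lancewicki} & outcome & unknown & $HS\sqrt{AK}$\\
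Theorem~\ref{thm:outcome} & outcome & unknown & $\sqrt{HSAK}$\\
Lower bound~\cite{lancewicki} & outcome & known & $\sqrt{HSAK}$\\
\hline
\end{tabular}
\end{center}

Running an online learner at each state goes back to Even-Dar et al.~\cite{evendar}, and decompositions like~\eqref{eq:decomp} are standard in optimistic policy optimization~\cite{shani}. Replacing an inverse probability by a waiting time is the idea of geometric resampling~\cite{neubartok}. That method obtains the waiting time by simulation, which would require the transitions here. We obtain it from later episodes, and control their changing distribution by a stability property familiar from bandits with delays~\cite{delay}. The drift in~\eqref{eq:table} resembles Sutton's recency bonus~\cite{sutton}, and $\lambda$ plays the role of implicit exploration~\cite{neu}. Tables of most recent samples also appear in stochastic optimization~\cite{sag}.

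Section~\ref{sec:outcome} takes dilated bonuses from~\cite{luo} and U-functions from~\cite{lancewicki}. The estimator~\eqref{eq:estimator} has the doubly robust form~\cite{dudik}, and Wei and Luo~\cite{weiluo} used the latest observation as a baseline in bandits with known sampling probabilities. The threshold for known transitions follows~\cite{kearns}. To our knowledge, the new steps are Propositions~\ref{prop:optimism}, \ref{prop:cost} and~\ref{prop:bias}, which use stored samples to control the cumulative bias caused by unknown visit probabilities.

\section{Deferred Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:sc}}

\begin{proof}
Iterating~\eqref{eq:sc}, as in the closed form of~\cite{brun}, gives
\[
\sum_{k=1}^j\Bigl(\log(1+\eta Q_k(z))-\log(1+\eta V_k(s))\Bigr)=\log\frac{\pi_{j+1}(a\mid s)}{\pi_1(a\mid s)}\le\log A.
\]
The first part follows from $x-x^2\le\log(1+x)\le x$ for $x\ge-1/2$. If $0\le Q_k\le1$, then $\pi_{k+1}\ge\pi_k/(1+\eta)\ge e^{-\eta}\pi_k$. The probability of a path contains at most $H$ policy factors, which proves the second part.
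\end{proof}

\subsection*{Proof of Lemma~\ref{lem:model}}

\begin{proof}
For each $z$, draw in advance an independent sequence of successors, and use its $j$-th term at the $j$-th visit. If $p:=P(s'\mid z)>0$, this defines $T=T(z,s')$ as a sum of $n$ independent geometric variables with mean $1/p$. By \cite[Theorems~2.1 and~3.1]{janson}, the quantity $\exp(-n(x-1-\log x))$ bounds $\Prob(T\ge xn/p)$ for $x\ge1$, and bounds $\Prob(T\le xn/p)$ for $0<x\le1$.

Let $u:=\xi/H\le1$. For $x=e^{\pm u}$ we have $x-1-\log x\ge u^2/3$. Hence
\[
\Prob\bigl(|\log(Tp/n)|>u\bigr)\le2e^{-nu^2/3}\le\frac1{S^2AK}.
\]
With probability at least $1-1/K$, no transition suffers this deviation. Then all known transitions are accurately estimated. An unknown transition with $p>0$ has $\max\{1,N_k(z)\}\le T\le3n/p$, so $p\le\overline P_k(s'\mid z)$. A transition with $p=0$ never becomes known and satisfies the same inequality.
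\end{proof}

\subsection*{Proof of Lemma~\ref{lem:bonus}}

\begin{proof}
Since $\nu\psi_k\le1$, we have $b_k\le6$. The second term of the minimum in~\eqref{eq:bonus} gives
\[
B_k\le6\sum_{j=1}^H(1+1/H)^j\le6eH\le17H.
\]
Thus $|Q_k|\le18H+I_k\psi_k$, and $\eta|Q_k|\le18/150+1/4\le1/2$.

Now let $k\le\kappa$. Then $P\le\overline P_k$, so both terms of the minimum are at least $P\pi_kB_k$. Also $3\eta B_k\le51\eta H\le1/(H+1)$. Therefore
\[
B_k-3\eta B_k^2\ge\frac{H}{H+1}B_k\ge b_k+P\pi_kB_k,
\]
which is~\eqref{eq:dilation}.

For the last claim, use the first term of the minimum. Known transitions satisfy $\overline P_k\le e^{2\xi/H}P$, and the unknown ones contribute at most $51HSn/\max\{1,N_k(z)\}$ in total. Unrolling~\eqref{eq:bonus} along known transitions gives
\[
(\pi_kB_k)(s_1)\le e^{1+2\xi}\sum_zp_k(z)\left(b_k(z)+\frac{51HSn}{\max\{1,N_k(z)\}}\right).
\]
Since $p_k(s,\cdot)$ is proportional to $\pi_k(\cdot\mid s)$,
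\[
\sum_zp_k(z)b_k(z)=6\nu\sum_zp_k(z)\psi_k(z)\le24e^\xi\eta SA.
\]
Moreover, $p_k\le q_k$, and $N_k(z)$ increases by one at each visit to $z$. Hence
\[
\E\sum_{k\le K}\frac{p_k(z)}{\max\{1,N_k(z)\}}\le1+\sum_{j=1}^{K-1}\frac1j\le2+\log K.
\]
The claim follows from $e^{1+3\xi}\le3$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
Work on the event $\{k\le\kappa\}$. Let $X:=I_k\psi_k$, so that $|Q_k|\le18H+X$ and $\E_k[X]\le e^\xi\le2$. Since $1+\eta V_k\ge1/2$, every pair $z'=(s',a')$ satisfies
\begin{equation}\label{eq:relative}
d(z'):=\left|\frac{\pi_{k+1}(a'\mid s')}{\pi_k(a'\mid s')}-1\right|\le2\eta\bigl(36H+X(z')+(\pi_kX)(s')\bigr).
\end{equation}
In particular, $\E_k[d(z')]\le80\eta H$.

Let $\mu(z')$ be the total $w_k$-weight of the paths to $z$ that contain $z'$. A path contains at most $H$ pairs, so $\sum_{z'}\mu(z')\le H\widehat p_k(z)$. By accuracy, the continuations from $z'$ to $z$ have total weight at most $e^\xi$, so $\mu(z')\le2\widehat p_k(z')$. Estimates of known transitions do not change, which gives $w_{k+1}(\omega)\ge w_k(\omega)(1-\sum_{z'\in\omega}d(z'))$. Consequently,
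\[
L:=\sum_{\omega\text{ to }z}\max\{w_k(\omega)-w_{k+1}(\omega),0\}\le\sum_{z'}\mu(z')d(z')
\quad\text{and}\quad
\E_k[L]\le80\eta H^2\widehat p_k(z).
\]

We also need a bound on $L$ that holds surely. At most $H$ pairs are visited, $\widehat p_k\psi_k\le1$, and $\widehat p_k(s',\cdot)$ is proportional to $\pi_k(\cdot\mid s')$. Therefore
\[
\sum_{z'}\widehat p_k(z')(\pi_kX)(s')=\sum_{z'}\widehat p_k(z')X(z')\le H.
\]
By~\eqref{eq:relative}, $L\le72\eta H^2\widehat p_k(z)+8\eta H\le\widehat p_k(z)/2+2H\nu$. Equivalently, $\widehat p_k(z)\le2(\widehat p_k(z)-L)+4H\nu$. Since $L\le\widehat p_k(z)$, it follows that
\[
\psi^+:=\frac1{\nu+\widehat p_k(z)-L}\le5H\psi_k(z).
\]
For either choice of $\sigma_k$, we have $\max\{\sigma_k,\sigma_{k+1}\}\le\sigma_k(1+d(z))$. Also $\psi^+-\psi_k(z)=L\psi_k(z)\psi^+$. Hence
\[
g_k^+-g_k\le\sigma_k\psi^+\bigl(d(z)+L\psi_k(z)\bigr)\le5Hg_k\bigl(d(z)+L\psi_k(z)\bigr).
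\]
The conditional expectation of the right side is at most $5Hg_k(80\eta H+80\eta H^2)\le200\nu H^3g_k$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:discount}}

\begin{proof}
Indexing the states by time gives a layered MDP with $S\le HS_0$. After multiplying the reward at step $h$ by $\gamma^{h-1}$, Assumption~\ref{ass:rewards} holds with $\rho_h=(1-\gamma)\gamma^{h-1}$. Truncation lowers the value of an optimal policy by at most $\gamma^H\le\varepsilon/2$. By Theorem~\ref{thm:step}, the expected gap of a uniformly chosen iterate in the truncated problem is at most $4H\sqrt{HS_0A(\log A)/K}\le\varepsilon/2$. Rewards after step $H$ are nonnegative, so any continuation preserves the bound.
\end{proof}

\end{document}
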